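# Model-oriented graph distances beyond semimodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-oriented distance between two graphs is the length of a shortest path between them in the poset of their statistical models. Taeb, Guo and Henckel showed that such a path can always be chosen to descend and then ascend exactly when the poset is lower semimodular. This hypothesis fails for completed partially directed acyclic graphs (CPDAGs). We extend their theorem so that semimodularity is needed only on the side of one endpoint, may hold up to a factor, and allows arbitrary positive weights. We then determine where its conclusion holds for CPDAGs. A CPDAG has a down-up shortest path to every other CPDAG if and only if each of its components is a polytree or is complete. We also give the up-down classification, and find the largest subgraph-closed class of skeletons within which all distances are down-up. For maximum degree $\lambda$, the down-up distance is at most $\lambda$ times the true distance, and this factor is optimal. In general, shortest paths can be forced to change direction at every step. Finally, we derive two algorithms that avoid searching the poset.

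## 1. Introduction

Graphs are used in statistics to describe models, and comparing estimated graphs calls for a distance that respects those models. Taeb, Guo and Henckel (2025) order a class of graphs by model inclusion and measure distance along the Hasse diagram. The resulting *model-oriented distance* $d$ is a metric. It has since been used to build confidence regions for causal discovery (Kang et al., 2026).

The distance is easiest to interpret when a shortest path descends to a common submodel and then ascends. It then measures how far the two graphs are from a largest model contained in both. Write $d_{\downarrow\uparrow}$ for the least length of such a *down-up* path. We study when $d=d_{\downarrow\uparrow}$, and how far apart the two can be otherwise.

### 1.1. Related work

The link between shortest paths and semimodularity is classical; see Monjardet (1981), which also treats weights given by valuations, and Foldes and Radeleczki (2021). Taeb, Guo and Henckel (2025, Theorem 1) prove that a finite poset with a least element satisfies $d=d_{\downarrow\uparrow}$ for all pairs if and only if it is lower semimodular. When semimodularity fails, their theorem gives only the existence of a pair with $d<d_{\downarrow\uparrow}$. As they show, this is the situation for CPDAGs.

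**Example 1.** Let $\mathcal G_s,\mathcal G_t$ have the four-cycle $a,c,b,u$ as skeleton. The only v-structure of $\mathcal G_s$ is $a\to c\leftarrow b$, and the only one of $\mathcal G_t$ is $a\to u\leftarrow b$. Inserting $ab$ in either graph gives the same undirected CPDAG, so $d=2$. A common submodel must lose an edge at $c$ and an edge at $u$, and $d_{\downarrow\uparrow}=4$.

Taeb, Guo and Henckel (2025, Theorem 5) recover equality by confining the whole path to polytrees. The closest result to ours is Theorem 4 of Kang et al. (2026): equality holds in the full CPDAG poset when *both* endpoints are polytrees. They also show that the distance splits over shared disconnected components.

### 1.2. Main contributions and organization of the paper

1. We prove a relative, quantitative and weighted semimodularity theorem (Theorem 1). It remains an equivalence, and contains the theorem of Taeb, Guo and Henckel as a special case.

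2. We characterize the CPDAGs from which every distance is down-up, and those from which every distance is up-down (Theorem 2). In particular, *one* polytree endpoint suffices, whatever the other endpoint is.

3. When both endpoints are restricted, polytrees can be replaced by graphs whose components are triangles or have girth at least five. No larger subgraph-closed class works (Theorem 3).

4. We bound $d_{\downarrow\uparrow}/d$ by the local edge connectivity of the skeletons, with the optimal constant (Theorem 4).

5. We show that no bounded number of changes of direction suffices for general CPDAGs (Theorem 5).

6. For girth at least five, we reduce the distance to an assignment problem. For one polytree endpoint, we give a fixed-parameter algorithm (Theorems 6 and 7).

Section 2 collects the facts we use. Section 3 treats general posets, Section 4 treats CPDAGs, and Section 5 gives the algorithms. Section 6 lists remaining questions. The proofs are in the appendices.

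## 2. Background

### 2.1. Posets and distances

Let $\mathcal L$ be a finite poset with a least element. We write $x\lessdot y$ if $y$ covers $x$. Each covering pair has a weight $w(x,y)>0$. Outside Section 3 and Appendix A, all weights equal one.

A *path* is a sequence of upward and downward steps along covering pairs. Let $\ell_\uparrow(p)$ and $\ell_\downarrow(p)$ be the total weights of the two kinds of steps in $p$. Their sum is the *length* of $p$. A path is *down-up* if all its downward steps precede all its upward steps, and *up-down* in the opposite case. Minimizing length over all paths, down-up paths and up-down paths defines $d$, $d_{\downarrow\uparrow}$ and $d_{\uparrow\downarrow}$, respectively.

The poset is *lower semimodular* if any two distinct elements covered by a common element also cover a common element. A *down-set* is a subset that contains everything below each of its members.

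In a graded poset with unit weights,

$$
\begin{aligned}
d_{\downarrow\uparrow}(x,y)&=\operatorname{rank}x+\operatorname{rank}y-2\max_{z\preceq x,y}\operatorname{rank}z,\\
d_{\uparrow\downarrow}(x,y)&=2\min_{z\succeq x,y}\operatorname{rank}z-\operatorname{rank}x-\operatorname{rank}y,
\end{aligned}\tag{1}
$$

the latter whenever a common upper bound exists. For comparable elements, all three distances equal the difference in rank.

### 2.2. Graphs and related concepts

Fix a vertex set $\mathrm V$ of size $n$. A CPDAG $\mathcal G$ represents a class $[\mathcal G]$ of directed acyclic graphs (DAGs) with the same d-separations. Its skeleton $\operatorname{sk}(\mathcal G)$ is the set of adjacent pairs. It is a *polytree* if the skeleton is a forest. Components, degrees and girth refer to the skeleton, and forests have infinite girth.

A triple $(a,b,c)$ is *unshielded* if $ab$ and $bc$ are edges and $ac$ is not. It is a *v-structure* if, in addition, $a\to b\leftarrow c$. A *conflict* of two CPDAGs is a triple that is unshielded in both and is a v-structure in exactly one. For a pair $\mathcal G_s,\mathcal G_t$ we write

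$$\Sigma=\operatorname{sk}(\mathcal G_s)\cap\operatorname{sk}(\mathcal G_t),\qquad \Delta=\operatorname{sk}(\mathcal G_s)\,\triangle\,\operatorname{sk}(\mathcal G_t).$$

### 2.3. The CPDAG poset

Under model inclusion, $\mathcal G\preceq\mathcal G'$ means that every d-separation of $\mathcal G'$ holds in $\mathcal G$. The empty graph is the least element and the complete graph is the greatest. We use four known facts.

**(F1)** Two DAGs belong to the same class if and only if their skeletons and v-structures agree (Verma and Pearl, 1990).

**(F2)** We have $\mathcal G\lessdot\mathcal G'$ if and only if deleting one edge from some DAG in $[\mathcal G']$ gives a DAG in $[\mathcal G]$. The poset is therefore graded by the number of edges (Chickering, 2002; see Taeb, Guo and Henckel, 2025, Theorem 4).

**(F3)** Let $\mathcal D\in[\mathcal G]$ and $\mathcal D'\in[\mathcal G']$. Then $\mathcal G\preceq\mathcal G'$ if and only if, for every $v$, the set $\operatorname{Pa}_{\mathcal D'}(v)$ d-separates $v$ in $\mathcal D$ from its other non-descendants in $\mathcal D'$. This is the equivalence of the local and global Markov properties (Lauritzen, 1996, §3.2.2). It can be tested in polynomial time.

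**(F4)** Let $\delta_{\mathrm S}$, $\mathrm S\subseteq \mathrm V$, be the unit vectors of $\mathbb Z^{2^{\mathrm V}}$. The vector

$$\mathbf u(\mathcal G)=\sum_{v\in\mathrm V}\big(\delta_{\operatorname{Pa}_{\mathcal D}(v)\cup\{v\}}-\delta_{\operatorname{Pa}_{\mathcal D}(v)}\big)$$

does not depend on $\mathcal D\in[\mathcal G]$. Up to sign and translation it is the standard imset (Studený, 2005, Corollary 7.1).

By (F2), each step changes the adjacency of exactly one pair of vertices. We say that the step *acts on* that pair. In particular, $d(\mathcal G_s,\mathcal G_t)\ge|\Delta|$.

## 3. Model-oriented distance via relative semimodularity

For $x\preceq z$, let $h(x,z)$ be the least length of an upward path from $x$ to $z$.

**Definition 1 (Relative semimodularity).** Let $c\ge1$. A down-set $\mathrm I$ is *$c$-semimodular in $\mathcal L$* if

$$d_{\downarrow\uparrow}(x,y)\le h(x,z)+c\,w(y,z)\qquad\text{whenever }x\in\mathrm I\text{ and }x\preceq z\gtrdot y.\tag{2}$$

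Only $x$ is required to lie in $\mathrm I$. For a graded poset with unit weights and $c=2\lambda-1$, formula (1) turns (2) into the following requirement: $x$ and $y$ have a common lower bound of rank at least $\operatorname{rank}x-\lambda$.

**Theorem 1 (Simplification under relative semimodularity).** *Let $\mathcal L$ be a finite poset with a least element and positive weights, and let $\mathrm I$ be a down-set.*

1. *$\mathrm I$ is $c$-semimodular in $\mathcal L$ if and only if*
$$d_{\downarrow\uparrow}(x,y)\le\ell_\uparrow(p)+c\,\ell_\downarrow(p)$$
*for every path $p$ from any $x\in\mathrm I$ to any $y\in\mathcal L$. In that case $d_{\downarrow\uparrow}\le c\,d$ on $\mathrm I\times\mathcal L$, and $d_{\downarrow\uparrow}\le\frac{c+1}{2}\,d$ on $\mathrm I\times\mathrm I$.*

2. *$d=d_{\downarrow\uparrow}$ on $\mathrm I\times\mathcal L$ if and only if $\mathrm I$ is $1$-semimodular in $\mathcal L$.*

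3. *$d=d_{\downarrow\uparrow}$ on $\mathcal L\times\mathcal L$ if and only if $d_{\downarrow\uparrow}(x,y)\le w(x,z)+w(y,z)$ whenever $x\lessdot z\gtrdot y$.*

*The dual statements hold for $d_{\uparrow\downarrow}$ in a poset with a greatest element.*

Two distinct elements covered by $z$ are incomparable. With unit weights, they have $d_{\downarrow\uparrow}\le2$ exactly when they cover a common element. The unit-weight case of part 3 is thus Theorem 1 of Taeb, Guo and Henckel (2025). Parts 1 and 2 remain informative in posets that are not semimodular, as the next section shows.

## 4. Model-oriented distance for probabilistic CPDAGs

From now on, $\mathcal L$ is the poset of *all* CPDAGs over $\mathrm V$. Hypotheses concern the endpoints only, and paths may visit any CPDAG.

For an undirected graph, let $\kappa$ be the largest number of edge-disjoint paths between two distinct vertices. Put $\kappa(\mathcal G)=\kappa(\operatorname{sk}\mathcal G)$. This is at most the maximum degree, and $\kappa(\mathcal G)\le1$ exactly for polytrees.

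**Proposition 1 (Edge cuts give relative semimodularity).** *For every integer $\lambda\ge1$, the down-set $\{\mathcal G:\kappa(\mathcal G)\le\lambda\}$ is $(2\lambda-1)$-semimodular in $\mathcal L$.*

### 4.1. Restricting one endpoint

Theorem 1 and Proposition 1 with $\lambda=1$ show that a polytree has a down-up shortest path to every CPDAG. The next theorem lists all graphs with this property, and all graphs with the dual property.

**Theorem 2 (One endpoint).** *Let $\mathcal G$ be a CPDAG.*

1. *$d(\mathcal G,\mathcal K)=d_{\downarrow\uparrow}(\mathcal G,\mathcal K)$ for every CPDAG $\mathcal K$ if and only if each component of $\mathcal G$ is a polytree or is complete.*

2. *$d(\mathcal G,\mathcal K)=d_{\uparrow\downarrow}(\mathcal G,\mathcal K)$ for every CPDAG $\mathcal K$ if and only if all components of $\mathcal G$ are complete, or $\mathcal G$ has exactly one non-adjacent pair.*

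For a center $\mathcal G$ as in part 1, this describes every metric ball. A graph $\mathcal K$ is within distance $r$ of $\mathcal G$ exactly when the two have a common submodel with at least $(\operatorname{rank}\mathcal G+\operatorname{rank}\mathcal K-r)/2$ edges.

### 4.2. Restricting both endpoints

Call an undirected graph *thin* if each component is a triangle or has girth at least five. Equivalently, it contains neither a four-cycle nor a *paw* (a triangle with a pendant edge) as a subgraph.

**Theorem 3 (Two endpoints).** *If $\mathcal G_s$ and $\mathcal G_t$ have thin skeletons, then $d(\mathcal G_s,\mathcal G_t)=d_{\downarrow\uparrow}(\mathcal G_s,\mathcal G_t)$.*

*Conversely, let $\mathfrak S$ be a class of undirected graphs over $\mathrm V$ that is closed under deleting edges and permuting vertices. If $d=d_{\downarrow\uparrow}$ for all pairs of CPDAGs with skeletons in $\mathfrak S$, then every member of $\mathfrak S$ is thin.*

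### 4.3. Approximation by down-up paths

Beyond these cases, the ratio $d_{\downarrow\uparrow}/d$ is controlled by edge connectivity, independently of $n$.

**Theorem 4 (Optimal approximation factor).** *Let $\lambda\ge1$ be an integer.*

1. *If $\kappa(\mathcal G_s),\kappa(\mathcal G_t)\le\lambda$, then $d_{\downarrow\uparrow}(\mathcal G_s,\mathcal G_t)\le\lambda\,d(\mathcal G_s,\mathcal G_t)$. Equality is attained by two distinct CPDAGs of maximum degree at most $\lambda$ on $\lambda+2$ vertices.*

2. *If $\kappa(\Sigma)\le\lambda$, then $d_{\downarrow\uparrow}(\mathcal G_s,\mathcal G_t)\le(\lambda+1)\,d(\mathcal G_s,\mathcal G_t)$. In particular, this holds if one endpoint has maximum degree at most $\lambda$.*

Part 1 also shows that the factor $(c+1)/2$ in Theorem 1 is optimal for every odd integer $c$.

### 4.4. Unavoidable zigzags

Taeb, Guo and Henckel (2025, Appendix D.2.2) exhibit a pair at distance four whose shortest paths are neither down-up nor up-down. One might hope that a few more changes of direction always suffice. They do not.

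**Theorem 5 (Forced alternation).** *For every $m\ge1$ there are two CPDAGs on $2m$ vertices, at distance $m$, such that every shortest path between them acts on the same pair of vertices at all $m$ steps. Every such path therefore changes direction $m-1$ times.*

## 5. Algorithms for computing model-oriented distances

When $d=d_{\downarrow\uparrow}$, it suffices to find a largest common submodel. We do this in two settings, given representatives $\mathcal D_s\in[\mathcal G_s]$ and $\mathcal D_t\in[\mathcal G_t]$.

### 5.1. Two graphs of large girth

Define an $n\times n$ matrix by

$$M_{vv}=|\operatorname{Pa}_{\mathcal D_s}(v)\cap\operatorname{Pa}_{\mathcal D_t}(v)|,\qquad M_{uv}=\mathbb I\,[\,u\to v\text{ in }\mathcal D_s\text{ and }v\to u\text{ in }\mathcal D_t\,]\quad(u\ne v).$$

**Theorem 6 (Assignment formula).** *If $\mathcal G_s$ and $\mathcal G_t$ have girth at least five, then*

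$$d(\mathcal G_s,\mathcal G_t)=\operatorname{rank}\mathcal G_s+\operatorname{rank}\mathcal G_t-2\max_\pi\sum_{v\in\mathrm V}M_{v,\pi(v)},$$

*where $\pi$ ranges over the permutations of $\mathrm V$.*

This assignment problem can be solved in $O(n^3)$ time (Edmonds and Karp, 1972). Triangle components can first be split off by Lemma S2, so the distance is computable in polynomial time for all pairs in Theorem 3.

### 5.2. A polytree and an arbitrary graph

**Theorem 7 (One polytree endpoint).** *Let $\mathcal G_s$ be a polytree and $\mathcal G_t$ any CPDAG. Write $d(\mathcal G_s,\mathcal G_t)=|\Delta|+2k$. The distance can be computed in time $3^k n^{O(1)}$. In polynomial time, one can find a common submodel that gives a down-up path of length at most $|\Delta|+6k$.*

The exponent depends only on the excess of the distance over the skeleton difference. The distance itself may be large.

## 6. Discussion

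Although the CPDAG poset is not semimodular, semimodularity holds relative to its polytrees, and up to a factor relative to its graphs of bounded edge connectivity. Theorems 2 and 3 give the exact reach of down-up paths under one-endpoint and subgraph-closed two-endpoint hypotheses.

Two questions remain. First, for $\lambda\ge2$, Theorem 4 places the best factor with only one endpoint restricted between $\lambda$ and $\lambda+1$, but does not determine it. Second, Theorem 1 applies to the ungraded poset of maximally oriented partially directed acyclic graphs, but we have not identified its relatively semimodular down-sets.

## Appendix A. Proof of Theorem 1

**Part 1.** Condition (2) is the stated path inequality for a shortest upward path from $x$ to $z$ followed by the step to $y$. This proves one direction.

Conversely, assume (2). We use induction on the number of steps of $p$, the case of no steps being trivial. Let $p'$ be $p$ without its last step, and let $z$ be its endpoint. By induction there is a down-up path $q$ from $x$ to $z$ of length at most $\ell_\uparrow(p')+c\,\ell_\downarrow(p')$.

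If $z\lessdot y$, append this step to $q$. If $z\gtrdot y$, let $x'$ be the lowest element of $q$. Then $x'\in\mathrm I$, and the upward part of $q$ has length at least $h(x',z)$. By (2), there is a down-up path from $x'$ to $y$ of length at most $h(x',z)+c\,w(y,z)$. Substitute it for the upward part of $q$. The result is a down-up path from $x$ to $y$ that is longer than $q$ by at most $c\,w(y,z)$. This completes the induction.

Taking $p$ shortest gives $d_{\downarrow\uparrow}\le c\,d$. If also $y\in\mathrm I$, add the inequalities for $p$ and its reverse to obtain $2d_{\downarrow\uparrow}\le(c+1)d$.

**Part 2.** Sufficiency is part 1 with $c=1$. Necessity follows from $d(x,y)\le h(x,z)+w(y,z)$.

**Part 3.** Necessity is immediate. For sufficiency we remove peaks, in the manner of Newman's lemma (Newman, 1942). Let $N=|\mathcal L|$, and let $t(v)$ be the number of elements below $v$. Shortest paths have no repeated elements because the weights are positive. Among the shortest paths between two given elements, choose $p$ to minimize $\sum_{v\in p}(N+1)^{t(v)}$.

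If $p$ is not down-up, it has consecutive elements $x\lessdot z\gtrdot y$. Replace this segment by a shortest down-up path from $x$ to $y$. By hypothesis, the result is still a shortest path. We have removed $z$ and inserted at most $N$ elements, all strictly below $z$. The sum therefore decreases, a contradiction. ∎

## Appendix B. Restrictions of CPDAGs

For $\mathrm A\subseteq\mathrm V$, let $\mathcal G|_{\mathrm A}$ be the CPDAG of the subgraph induced on $\mathrm A$ by any $\mathcal D\in[\mathcal G]$. By (F1), it does not depend on $\mathcal D$. We write $\sqcup$ for disjoint union.

**Lemma S1 (Restriction).**

1. *Suppose $\mathcal G\lessdot\mathcal G'$ and this step acts on $ab$. Then $\mathcal G|_{\mathrm A}\lessdot\mathcal G'|_{\mathrm A}$ if $a,b\in\mathrm A$, and $\mathcal G|_{\mathrm A}=\mathcal G'|_{\mathrm A}$ otherwise. In particular, restriction preserves $\preceq$.*

2. *Comparable CPDAGs have no conflict. If $(a,b,c)$ is a conflict of two CPDAGs, then every common lower bound lacks $ab$ or $bc$, and every common upper bound contains $ac$.*

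3. *If $\mathrm V_1,\dots,\mathrm V_m$ partition $\mathrm V$ and $\mathcal H_i\preceq\mathcal G|_{\mathrm V_i}$ for all $i$, then $\bigsqcup_i\mathcal H_i\preceq\mathcal G$.*

*Proof.* For part 1, restrict the two DAGs supplied by (F2).

For part 2, restrict two comparable graphs to a triple that is unshielded in both. The restrictions are comparable and have rank two, so they are equal. Now suppose that a conflict of two graphs were unshielded in a common lower or upper bound. That bound would have a conflict with one of the two graphs, which is impossible.

For part 3, (F2) shows that a step within one summand is a step of the disjoint union. Hence $\bigsqcup_i\mathcal H_i\preceq\bigsqcup_i\mathcal G|_{\mathrm V_i}$. The latter graph arises by deleting edges from a DAG in $[\mathcal G]$. ∎

The next lemma extends the decomposition of Kang et al. (2026), which is the first identity with $e=0$.

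**Lemma S2 (Decomposition).** *Let $\mathrm V_1,\dots,\mathrm V_m$ partition $\mathrm V$. Suppose that $\mathcal K$ has no edges between different parts and that $\mathcal G$ has $e$ such edges. Write $\mathcal G_i,\mathcal K_i$ for the restrictions to $\mathrm V_i$. Then*

$$
\begin{aligned}
d(\mathcal G,\mathcal K)&=e+\textstyle\sum_i d(\mathcal G_i,\mathcal K_i),\\
d_{\downarrow\uparrow}(\mathcal G,\mathcal K)&=e+\textstyle\sum_i d_{\downarrow\uparrow}(\mathcal G_i,\mathcal K_i),\\
d_{\uparrow\downarrow}(\mathcal G,\mathcal K)&\ge e+\textstyle\sum_i d_{\uparrow\downarrow}(\mathcal G_i,\mathcal K_i).
\end{aligned}
$$

*Proof.* At least $e$ steps of any path act on pairs that meet two parts. By Lemma S1(1), the steps acting inside $\mathrm V_i$ give a path from $\mathcal G_i$ to $\mathcal K_i$. It is down-up or up-down whenever the original path is. This proves "$\ge$" in all three lines.

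For the reverse inequalities, delete the $e$ edges from $\mathcal G$ and then follow optimal paths in the parts. In the down-up case, perform all the downward portions first. ∎

**Proof of Proposition 1.** The set is a down-set because deleting edges cannot increase $\kappa$. Suppose that $\kappa(\mathcal G)\le\lambda$ and $\mathcal G\preceq\mathcal Z\gtrdot\mathcal Y$, where the last step acts on $ab$. By Menger's theorem, there is a partition $\mathrm V=\mathrm A\cup\mathrm B$ with $a\in\mathrm A$ and $b\in\mathrm B$ that is crossed by at most $\lambda$ edges of $\mathcal G$.

Lemma S1(1) gives $\mathcal G|_{\mathrm A}\preceq\mathcal Z|_{\mathrm A}=\mathcal Y|_{\mathrm A}$, and likewise for $\mathrm B$. By Lemma S1(3), $\mathcal G|_{\mathrm A}\sqcup\mathcal G|_{\mathrm B}$ lies below both $\mathcal G$ and $\mathcal Y$. Its rank is at least $\operatorname{rank}\mathcal G-\lambda$. Hence (1) gives

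$$d_{\downarrow\uparrow}(\mathcal G,\mathcal Y)\le\operatorname{rank}\mathcal Y-\operatorname{rank}\mathcal G+2\lambda=h(\mathcal G,\mathcal Z)+2\lambda-1.\qquad∎$$

## Appendix C. Proof of Theorem 2

Both distance properties in the theorem pass from $\mathcal G$ to every restriction $\mathcal G|_{\mathrm A}$. To see this, extend a given CPDAG on $\mathrm A$ by isolated vertices, and apply Lemma S2 to the partition into $\mathrm A$ and singletons. When proving necessity, we may therefore replace $\mathcal G$ by a restriction.

### C.1. Down-up paths

**Sufficiency.** Apply Lemma S2 to the components of $\mathcal G$, with the roles of the two graphs exchanged. On a polytree component, $d=d_{\downarrow\uparrow}$ by Theorem 1(2) and Proposition 1. On a complete component the two restrictions are comparable, so equality holds there too.

**Necessity.** Suppose that $d(\mathcal G,\cdot)=d_{\downarrow\uparrow}(\mathcal G,\cdot)$. We first establish the following property.

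> $(\ast)$ For every edge $ab$ of $\mathcal G$ and every $\mathrm S\subseteq\mathrm V\setminus\{a,b\}$, there is $\mathcal H\preceq\mathcal G$ with skeleton $\operatorname{sk}(\mathcal G)\setminus\{ab\}$ in which $\mathrm S$ d-separates $a$ and $b$.

Order the vertices as $\mathrm S$, $a$, $b$, and then the rest. Delete $a\to b$ from the corresponding complete DAG, and let $\mathcal K$ be the resulting CPDAG. Then $\mathrm S$ d-separates $a$ and $b$ in $\mathcal K$. The path through the complete graph gives

$$d_{\downarrow\uparrow}(\mathcal G,\mathcal K)=d(\mathcal G,\mathcal K)\le\tbinom n2-\operatorname{rank}\mathcal G+1.$$

By (1), some common lower bound $\mathcal H$ has rank at least $\operatorname{rank}\mathcal G-1$. It lacks $ab$ and inherits the d-separation from $\mathcal K$. This proves $(\ast)$.

Now suppose that a component of $\mathcal G$ has a cycle and is not complete. If it has no triangle, a shortest cycle in it is induced and has length at least four. Otherwise, take a maximal clique containing a triangle. Some vertex $u$ outside the clique is adjacent to a clique vertex $c$. By maximality, $u$ is not adjacent to some clique vertex $a$. Let $b$ be a third clique vertex. After restricting, we are in one of two cases.

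*Case I: the skeleton is a cycle of length at least four.* Choose an edge $ab$. Let $\mathrm S$ consist of the vertices other than $a,b$ at which $\mathcal G$ has a v-structure. The graph $\mathcal H$ from $(\ast)$ is a path from $a$ to $b$. By Lemma S1(2), its colliders are exactly the vertices of $\mathrm S$. The path is thus active given $\mathrm S$, a contradiction.

*Case II: $\mathrm V=\{a,b,c,u\}$, the vertices $a,b,c$ form a triangle, $uc$ is an edge and $ua$ is not.* The triple $(a,c,u)$ is unshielded, and $(b,c,u)$ may be. We apply $(\ast)$ to $ab$ and work with a DAG in $[\mathcal H]$, using Lemma S1(2) throughout.

Suppose first that one of these two triples is unshielded and is not a v-structure. After exchanging $a$ and $b$ if necessary, it is $(a,c,u)$. Take $\mathrm S=\{u\}$. Blocking the path $a,c,b$ requires $a\to c\leftarrow b$. This forces $c\to u$, so the path is active given $u$, a contradiction.

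Otherwise, each of the two triples is a v-structure if it is unshielded. In particular $a\to c\leftarrow u$. Take $\mathrm S=\{c\}$. Blocking $a,c,b$ requires $c\to b$. Hence $(b,c,u)$ is shielded, and acyclicity forces $u\to b$. Now $a\to c\leftarrow u\to b$ is active given $c$, again a contradiction. ∎

### C.2. Up-down paths

**Sufficiency.** Suppose all components of $\mathcal G$ are complete. Take a DAG in $[\mathcal K]$ and add the missing pairs of $\operatorname{sk}(\mathcal G)$, directing them along a topological order. The resulting CPDAG lies above $\mathcal K$, and also above $\mathcal G$ by Lemma S1(3). It gives an up-down path of length $|\operatorname{sk}(\mathcal G)\triangle\operatorname{sk}(\mathcal K)|$, which is shortest.

Suppose instead that $\mathcal G$ has exactly one non-adjacent pair. If $\mathcal K\preceq\mathcal G$, a downward path is shortest. Otherwise every path from $\mathcal G$ to $\mathcal K$ has an upward step, so its length is at least $\operatorname{rank}\mathcal G-\operatorname{rank}\mathcal K+2$. The path through the complete graph attains this bound.

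**Necessity.** Suppose $\mathcal G$ has neither form. It then has an unshielded triple $(a,b,c)$ and a second non-adjacent pair. If a fourth vertex is non-adjacent to one of $a,b,c$, restrict to these four vertices. Otherwise the second pair, together with $a$ and $c$, induces a four-cycle, and we restrict to it.

We may thus assume that $\mathcal G$ has four vertices, at most four edges, and an unshielded triple. Its skeleton is a two-edge path with an isolated vertex, a three-edge path, a four-cycle, a three-edge star or a paw. Up to relabeling, Table S1 lists all such $\mathcal G$.

**Table S1.** Counterexamples on $\{a,b,c,u\}$. Every star has center $b$.

| Row | $\mathcal G$ | $\mathcal K$ (or a DAG representing it) | Edges of $\mathcal H$ | $r$ |
|---|---|---|---|---|
| 1 | $a\to b\leftarrow c$ | $b\to a\leftarrow u$ | $ab$ | 4 |
| 2 | $a-b-c$ | $c\to u\leftarrow a$, $\;u\to b\leftarrow a$ | $ab$ | 6 |
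| 3 | $u-a-b-c$ | $a-u-c-b$ | $ua,\,bc$ | 5 |
| 4 | $u-a\to b\leftarrow c$ | $u\to a\leftarrow b\to c$ | $ua,\,bc$ | 5 |
| 5 | four-cycle containing $a\to b\leftarrow c$ | $u\to a\leftarrow b\to c$ | $ua,\,bc$ | 6 |
| 6 | star whose only v-structure is $a\to b\leftarrow c$ | star with three v-structures | $ab,\,bc$ | 5 |
| 7 | star with zero or three v-structures | the other of these two stars | $ab$ | 6 |
| 8 | triangle $b,c,u$ with pendant edge $ab$ | star described below | $bc,\,bu$ | 6 |

In row 8, direct $a\to b$. Then direct $bc$ and $bu$ so that both $(a,b,c)$ and $(a,b,u)$ are conflicts with $\mathcal G$.

In each row, obtain $\mathcal H$ by keeping the listed edges of a DAG in $[\mathcal K]$. Then $\mathcal H\preceq\mathcal K$. Also $\mathcal H\preceq\mathcal G$. In row 6 it is obtained from $\mathcal G$ by deleting an edge. In the other rows its components span cliques of $\mathcal G$, so Lemma S1(3) applies.

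We next check that every common upper bound $\mathcal U$ has at least $r$ edges. It contains the union of the two skeletons, and has no conflict with either graph.

- *Row 1.* With only the three edges of the union, $\mathcal U$ would contain both $a\to b\leftarrow c$ and $b\to a\leftarrow u$, which is impossible.
- *Row 2.* The union lacks only $ac$. If $\mathcal U$ lacked $ac$, some set $\mathrm S$ would d-separate $a$ and $c$ in $\mathcal U$, and hence in both graphs. In $\mathcal G$ this requires $b\in\mathrm S$. But then $a\to u\leftarrow c$ is active in $\mathcal K$.
- *Row 3.* The union is a four-cycle. Each of its four triples is unshielded and not a v-structure in one of the two graphs. Every acyclic orientation of a four-cycle has a v-structure, so $\mathcal U$ needs a fifth edge.
- *Rows 4–8.* The unions have $3,4,3,3,4$ edges. By Lemma S1(2), the conflicts force $2,2,2,3,2$ further edges, respectively.

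In every row, $\operatorname{rank}\mathcal H+r>\operatorname{rank}\mathcal G+\operatorname{rank}\mathcal K$. By (1), this gives $d\le d_{\downarrow\uparrow}<d_{\uparrow\downarrow}$. ∎

## Appendix D. Proofs of Theorems 3–5

### D.1. Proof of Theorem 3

Suppose one skeleton has a triangle component. Split off its three vertices using Lemma S2. On those vertices the restrictions are comparable, and on the other vertices both skeletons remain thin. By induction on $n$, we may assume that both graphs have girth at least five.

Call $\mathrm F\subseteq\Sigma$ *compatible* if it does not contain both edges of any conflict. The skeletons have no triangles, so every two-edge path is unshielded. If $\mathrm F$ is compatible, keeping the edges $\mathrm F$ in a DAG from each class therefore gives two equivalent DAGs, by (F1). They represent a common lower bound with skeleton $\mathrm F$. Conversely, the skeleton of every common lower bound is compatible, by Lemma S1(2). Thus

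$$d_{\downarrow\uparrow}(\mathcal G_s,\mathcal G_t)=|\Delta|+2\min\{|\Sigma\setminus\mathrm F|:\mathrm F\text{ compatible}\}.\tag{3}$$

To bound $d$ from below, we begin with the counting argument of Taeb, Guo and Henckel (2025, Appendix D.2.3). Given a path from $\mathcal G_s$ to $\mathcal G_t$, let $\mathrm T$ be the set of pairs outside $\Delta$ on which it acts. Each such pair is acted on at least twice, so the length is at least $|\Delta|+2|\mathrm T|$. For a conflict $(a,b,c)$, the two restrictions to $\{a,b,c\}$ differ. By Lemma S1(1), the path acts on $ab$, $bc$ or $ac$. None of these pairs is in $\Delta$, so one is in $\mathrm T$.

For each pair in $\mathrm T$, mark at most one edge of $\Sigma$ as follows. If the pair belongs to $\Sigma$, mark it. If it is the pair $ac$ of a conflict $(a,b,c)$, mark $ab$. The middle vertex $b$ is unique, since $\Sigma$ has no four-cycle.

Every conflict now has a marked edge, so the unmarked edges are compatible. By (3), $d_{\downarrow\uparrow}\le|\Delta|+2|\mathrm T|$. This proves $d=d_{\downarrow\uparrow}$.

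For the converse, suppose a member of $\mathfrak S$ is not thin. Then $\mathfrak S$ contains every labeled four-cycle or every labeled paw, padded with isolated vertices. By Lemma S2, padding affects neither distance. Example 1 handles the four-cycle, since its two conflicts give $d_{\downarrow\uparrow}\ge4$.

For the paw, take the undirected CPDAG on $\{a,b,c,u\}$ that lacks only $au$. The orders $(a,b,c,u)$ and $(u,b,c,a)$ both orient it without v-structures. Delete $ab$ from the first DAG and $ub$ from the second. This gives two paws at distance two, represented by

$$\{a\to c,\ b\to c,\ b\to u,\ c\to u\}\quad\text{and}\quad\{u\to c,\ b\to c,\ b\to a,\ c\to a\}.$$

A common lower bound with three edges would have skeleton $\{ac,bc,uc\}$. By Lemma S1(2), it would contain $a\to c\leftarrow b$ and $u\to c\leftarrow b$, but not $a\to c\leftarrow u$. This is impossible, so $d_{\downarrow\uparrow}\ge4$. ∎

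### D.2. Proof of Theorem 4

**Part 1.** The inequality follows from Proposition 1 and Theorem 1(1) with $c=2\lambda-1$. For $\lambda=1$, any distinct pair attains it.

For $\lambda\ge2$, take vertices $a,b,c$ and a set $\mathrm C$ of $\lambda-1$ further vertices. Consider the undirected graph with maximal cliques $\{a,b,c\}$ and $\{a,b\}\cup\mathrm C$. The orders $(c,a,b,\mathrm C)$ and $(\mathrm C,a,b,c)$ both orient it without v-structures, so they give equivalent DAGs. Delete $ab$ from each to obtain $\mathcal G_s$ and $\mathcal G_t$.

These graphs have the same skeleton, of maximum degree $\lambda$, and their distance is two. For every $v\in\mathrm C\cup\{c\}$, the triple $(a,v,b)$ is a conflict. These $\lambda$ conflicts share no edges, so every common lower bound loses at least $\lambda$ edges. Hence $d_{\downarrow\uparrow}\ge2\lambda$.

**Part 2.** Take a shortest path from $\mathcal G_s$ to $\mathcal G_t$. After exchanging the endpoints if necessary, it has $D\le d/2$ downward steps. For each pair acted on by a downward step, choose a bipartition of $\mathrm V$ that separates the pair and is crossed by at most $\lambda$ edges of $\Sigma$. Let $\mathrm V_1,\dots,\mathrm V_m$ be the common refinement. At most $\lambda D$ edges of $\Sigma$ join different parts.

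The restriction of the path to any $\mathrm V_i$ has no downward step, so $\mathcal G_s|_{\mathrm V_i}\preceq\mathcal G_t|_{\mathrm V_i}$. By Lemma S1(3), $\bigsqcup_i\mathcal G_s|_{\mathrm V_i}$ is a common lower bound. Its rank is at least $|\Sigma|-\lambda D$. Therefore

$$d_{\downarrow\uparrow}\le|\Delta|+2\lambda D\le(\lambda+1)d.\qquad∎$$

### D.3. Proof of Theorem 5

Take vertices $x,z$ and disjoint two-element sets $\mathrm B_1,\dots,\mathrm B_{m-1}$, each with a fixed internal order. Put $\mathrm Y_j=\mathrm B_1\cup\dots\cup\mathrm B_j$, with $\mathrm Y_0=\emptyset$. For $0\le j\le m-1$ and $\varepsilon\in\{0,1\}$, define a DAG $\mathcal D_j^\varepsilon$ as follows:

- The vertices other than $z$ form a complete DAG in the order $\mathrm B_1,\dots,\mathrm B_j,x,\mathrm B_{j+1},\dots,\mathrm B_{m-1}$.
- The vertex $z$ has no parents. Its children are the vertices of the $\mathrm B_i$ with $i$ odd, together with $x$ if $\varepsilon=1$.

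Up to reversal, every unshielded triple has the form $(z,v,v')$, where $v$ is a child of $z$ and $v'$ is not. It is a v-structure exactly when $v'$ precedes $v$. If $\varepsilon\equiv j\pmod2$, then either all or none of the vertices in $\{x\}\cup\mathrm B_j$ are children of $z$. Moving $x$ past $\mathrm B_j$ then preserves the v-structures, so $\mathcal D_{j-1}^\varepsilon$ and $\mathcal D_j^\varepsilon$ are equivalent.

Let $\mathcal G_j$ be the CPDAG of $\mathcal D_j^{\,j\bmod2}$ for $j<m$, and let $\mathcal G_m$ be that of $\mathcal D_{m-1}^{\,m\bmod2}$. For each $j<m$, the graphs $\mathcal G_j,\mathcal G_{j+1}$ are represented by $\mathcal D_j^0,\mathcal D_j^1$ in some order. Hence $\mathcal G_0,\dots,\mathcal G_m$ is a path.

We use the standard observation that a step changes the imset by an elementary imset (Studený, 2005). Explicitly, inserting $a\to b$ when $b$ has parent set $\mathrm S$ changes the vector in (F4) by

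$$\delta_{\mathrm S\cup\{a,b\}}-\delta_{\mathrm S\cup\{a\}}-\delta_{\mathrm S\cup\{b\}}+\delta_{\mathrm S}.\tag{4}$$

Consequently,

$$\mathbf u(\mathcal G_m)-\mathbf u(\mathcal G_0)=\sum_{j=0}^{m-1}(-1)^j\big(\delta_{\mathrm Y_j\cup\{x,z\}}-\delta_{\mathrm Y_j\cup\{x\}}-\delta_{\mathrm Y_j\cup\{z\}}+\delta_{\mathrm Y_j}\big).$$

This vector has exactly $4m$ nonzero coordinates, and each step changes exactly four coordinates. Thus $d(\mathcal G_0,\mathcal G_m)=m$. Moreover, no step of a shortest path changes a coordinate outside these $4m$.

Each of the $4m$ index sets has an even number of elements outside $\{x,z\}$. For a step of a shortest path, this applies to $\mathrm S$, $\mathrm S\cup\{a\}$ and $\mathrm S\cup\{b\}$ in (4). Hence $\{a,b\}=\{x,z\}$. All steps act on this pair, so insertions and deletions alternate. ∎

## Appendix E. Proofs for the algorithms

### E.1. Proof of Theorem 6

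By Theorem 3 and (3), it suffices to show that the largest size of a compatible set equals $\max_\pi\sum_vM_{v,\pi(v)}$.

Call an edge of $\Sigma$ *agreeing* if it has the same direction in $\mathcal D_s$ and $\mathcal D_t$, and *reversed* otherwise. For $\mathrm F\subseteq\Sigma$, let $\mathrm P_s(v)$ and $\mathrm P_t(v)$ be the parents of $v$ along edges of $\mathrm F$ in the two DAGs. Since there are no triangles, $\mathrm F$ is compatible exactly when these sets have the same two-element subsets for every $v$. Equivalently, for every $v$,

$$\mathrm P_s(v)=\mathrm P_t(v)\quad\text{or}\quad|\mathrm P_s(v)|,|\mathrm P_t(v)|\le1.\tag{5}$$

Given $\pi$, let $\mathrm F$ consist of the agreeing edges directed into fixed points of $\pi$, together with the pairs $\{v,\pi(v)\}$ for which $\pi(v)\ne v$ and $M_{v,\pi(v)}=1$. At a fixed point, the first alternative in (5) holds. At any other vertex, $\mathrm P_s(v)\subseteq\{\pi^{-1}(v)\}$ and $\mathrm P_t(v)\subseteq\{\pi(v)\}$. So $\mathrm F$ is compatible, and its size is $\sum_vM_{v,\pi(v)}$.

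Conversely, let $\mathrm F$ be compatible. If $v$ meets a reversed edge of $\mathrm F$, then $\mathrm P_s(v)\neq\mathrm P_t(v)$, so both sets have size at most one. It follows that no agreeing edge of $\mathrm F$ enters $v$. It also follows that, in $\mathcal D_s$, at most one reversed edge of $\mathrm F$ enters $v$ and at most one leaves it.

Select the entry $(u,v)$ of $M$ for each reversed edge of $\mathrm F$ directed $u\to v$ in $\mathcal D_s$. Select $(v,v)$ for each vertex meeting no such edge. The selected entries lie in distinct rows and columns, and sum to at least $|\mathrm F|$. Since $M$ is nonnegative, they extend to a permutation whose sum is at least $|\mathrm F|$. ∎

### E.2. Proof of Theorem 7

For $\mathrm F\subseteq\Sigma$, let $\mathcal D_{\mathrm F}$ be the subgraph of $\mathcal D_s$ with edge set $\mathrm F$. Call $\mathrm F$ *feasible* if the CPDAG of $\mathcal D_{\mathrm F}$ lies below $\mathcal G_t$. Feasibility passes to subsets, holds for the empty set, and can be tested in polynomial time by (F3).

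By Lemma S1(2) and (F1), a lower bound of the polytree $\mathcal G_s$ is determined by its skeleton. Theorem 2 therefore shows that $k$ is the least number of edges whose removal makes $\Sigma$ feasible.

*Every minimal infeasible set is the edge set of a tree of maximum degree at most three.* Indeed, if $\mathrm F$ is infeasible, there are $a,b,\mathrm S$ such that $\mathrm S$ d-separates $a,b$ in $\mathcal G_t$ but not in $\mathcal D_{\mathrm F}$. Take the active path from $a$ to $b$, and add a directed path to $\mathrm S$ from each of its colliders that is not in $\mathrm S$. Their union is already infeasible. Each added path starts with an edge off the $a$–$b$ path. Since the skeleton is a forest, it can neither return to that path nor meet another added path. This proves the claim.

We now branch at a deepest obstruction, as in the algorithm for multicut in trees of Guo and Niedermeier (2005). Root each component of $\operatorname{sk}(\mathcal G_s)$. Given an infeasible $\mathrm F$, let $\mathrm F_v$ be its edges in the subtree rooted at $v$. Minimal infeasible sets are connected, so $\mathrm F_v$ is infeasible for some root. By descending, find $v$ such that $\mathrm F_v$ is infeasible but $\mathrm F_u$ is feasible for every child $u$ of $v$ in the rooted tree.

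Delete edges greedily to find a minimal infeasible $\mathrm Q\subseteq\mathrm F_v$. Let $\mathrm R$ be the set of its edges at $v$. The set $\mathrm Q$ is connected and lies in no $\mathrm F_u$, so $1\le|\mathrm R|\le3$.

*Some smallest set $\mathrm X$ with $\mathrm F\setminus\mathrm X$ feasible meets $\mathrm R$.* Suppose a smallest such $\mathrm X$ misses $\mathrm R$. It contains an edge $e\in\mathrm Q$, which lies in $\mathrm F_u$ for some child $u$. By connectedness of $\mathrm Q$, the edge $vu$ belongs to $\mathrm R$. Put $\mathrm X'=(\mathrm X\setminus\{e\})\cup\{vu\}$. A minimal infeasible subset of $\mathrm F\setminus\mathrm X'$ would contain $e$ and avoid $vu$. Being connected, it would lie in the feasible set $\mathrm F_u$, which is impossible. So $\mathrm X'$ is also a smallest solution.

Starting from $\Sigma$, branch on the deletion of each edge of $\mathrm R$, with depth limits $0,1,2,\dots$. This finds $k$ in time $3^kn^{O(1)}$.

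Alternatively, delete all of $\mathrm R$ in each round. Each round lowers the number of deletions still needed by at least one. We thus reach a feasible set after at most $3k$ deletions, and (1) gives a down-up path of length at most $|\Delta|+6k$. ∎
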